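\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\bm A}\newcommand{\bC}{\bm C}\newcommand{\bF}{\bm F}
\newcommand{\bI}{\bm I}\newcommand{\bM}{\bm M}\newcommand{\bQ}{\bm Q}
\newcommand{\bR}{\bm R}\newcommand{\bS}{\bm S}\newcommand{\bU}{\bm U}
\newcommand{\bV}{\bm V}\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}\newcommand{\bZ}{\bm Z}
\newcommand{\bPi}{\bm\Pi}\newcommand{\bG}{\bm\Gamma}\newcommand{\bD}{\bm\Delta}

\begin{document}

\title{Subquadratic Update Time Algorithms for\\ Dynamic Graph Regression}
\author{Claude}
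\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic graph regression, a least squares solution is maintained for an $n\times d$ matrix embedding of a changing graph. Chehreghani showed that a $(1+\epsilon)$-approximate solution can be updated in $O(\epsilon^{-2}d^3\log^6(d/\epsilon))$ time. Recursive least squares takes $O(d^2)$ time. To our knowledge, nothing polynomially faster was known for general tall matrices, even when an update changes a single entry.

We give two algorithms that pass this quadratic bound. Suppose that an update changes at most $s$ entries in each of a constant number of rows, or deletes a row. The rows may be dense and the matrix may have any rank. For every constant $\gamma>0$, the first algorithm has worst-case update time $O(sd+\epsilon^{-1}d^{3/2+\gamma})$, independent of $n$, on update sequences fixed in advance. The second has worst-case update time $O(sd)+\tO(\epsilon^{-1}d^{13/8+\gamma})$ and is correct against an adaptive adversary that sees its entire memory. It rests on a sparse subspace embedding that is repaired locally as the data change. For constant $\epsilon$, both bounds are truly subquadratic in $d$ whenever $s\le d^{1-\Omega(1)}$.
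\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let each node of a graph $G$ be described by $d$ numbers derived from the structure of $G$, and let it carry a measured value. The descriptions are the rows of a \emph{matrix embedding} $\bM\in\R^{n\times d}$, and the measured values form a vector $\bm b$. Graph regression asks for the best linear prediction of $\bm b$ from $\bM$. We call $\widehat{\bm x}$ a \emph{$(1+\epsilon)$-approximate solution} if
\begin{equation}
\label{eq:approx}
\|\bM\widehat{\bm x}-\bm b\|^2\le(1+\epsilon)\min_{\bm x}\|\bM\bm x-\bm b\|^2 .
\end{equation}
For example, suppose that the users of a network are of $d$ types, and that row $i$ counts the neighbors of user $i$ of each type. A new edge changes two entries of $\bM$. The rows of high-degree users can nevertheless be dense, and all coordinates of the solution can change.

In the dynamic problem, edges and nodes are inserted and deleted, and a solution is reported after each operation. Chehreghani studied embeddings in which an operation affects a constant number of rows. He gave an exact algorithm with update time $O(nd)$~\cite{Che1}, and then approximate algorithms based on sketching~\cite{Che2}. His \textsf{CountSketch} algorithm supports all four operations in $O(\epsilon^{-2}d^3\log^6(d/\epsilon))$ time. Its analysis assumes full rank, and its sketching guarantee applies to updates chosen independently of the sketch.

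A stronger baseline comes from the literature on matrices. Recursive least squares~\cite{Pla,Mey} handles an arbitrary change of a row exactly in $O(d^2)$ time. Jiang, Peng and Weinstein~\cite{JPW} proved that a polynomial improvement for arbitrary row updates, even at a small constant accuracy, would give a truly subcubic algorithm for online matrix-vector multiplication (OMv). Their reduction inserts dense rows. It leaves open whether quadratic time is needed when, as in the example, an operation changes few entries.

We show that it is not. Let $s\le d$ bound the number of entries that an operation changes in each affected row. A deleted row does not count towards $s$, however dense it is. Let $\gamma>0$ be any constant.
\begin{itemize}
\item (Theorem~\ref{thm:oblivious} and Corollary~\ref{cor:below}.) Our first algorithm works in the setting of~\cite{Che2}, without the rank assumption. Its worst-case update time is
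\[
O\big(sd+\epsilon^{-1}d^{3/2+\gamma}\big).
\]
For full rank matrices and single-entry changes, the exponent of $d$ can be lowered to $1.49987$, at the price of a larger dependence on $\epsilon$.
\item (Theorem~\ref{thm:adaptive} and Corollary~\ref{cor:adaptive}.) Our second algorithm allows each update to depend on all earlier outputs and all random numbers drawn so far. If $d\times d$ matrices can be multiplied in $O(d^\omega)$ time, its worst-case update time is
\[
O(sd)+\tO\big(\epsilon^{-1}d^{(\omega+1)/2}\big).
\]
With the current bound on $\omega$, the exponent is $13/8+\gamma$.
\end{itemize}
Both results apply to the whole class of embeddings treated by the \textsf{CountSketch} algorithm of~\cite{Che2}. For constant $\epsilon$ they improve polynomially on $O(d^2)$ for every $s\le d^{1-\Omega(1)}$. For $s=\Theta(d)$ they do not improve on it. Section~\ref{sec:discussion} explains why the term $sd$ is tied to OMv.

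The first algorithm combines a known sparse sketch with known ideas from dynamic matrix inversion. The main new construction is in the second. Fast updates need a sketch with sparse columns, but an adversary who knows such a sketch can eventually break it, and drawing a new one means reading all $n$ rows. We arrange the sketch as a tree in which a single path can be redrawn in time nearly independent of $n$. A composition of sparse sketches would normally become denser at every level. We prevent this by keeping each column inside one bucket of coordinates, and by merging buckets in pairs chosen according to their leverage scores.

Section~\ref{sec:preliminaries} fixes the model, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:sketch} collects the facts on sketches that we need. The two algorithms appear in Sections~\ref{sec:oblivious} and~\ref{sec:adaptive}. Section~\ref{sec:discussion} compares them, and Section~\ref{sec:conclusion} concludes.

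\section{Preliminaries}
\label{sec:preliminaries}

Vectors and matrices are printed in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\col(\bA)$ for the column space, and $\nnz(\bA)$ for the number of nonzero entries. For a set $I$ of indices, $\R^I$ is the span of the unit vectors $\bm e_i$, $i\in I$. The Moore--Penrose pseudoinverse is $\bA^\dag=(\bA^\top\bA)^\dag\bA^\top$. The vector $\bA^\dag\bm y$ is the minimizer of $\|\bA\bm x-\bm y\|$ that has the least norm.

\paragraph{Updates.}
Let $n\ge d$ be an upper bound on the number of nodes at any time. Put $D=d+1$ and $\bZ=[\bM\ \bm b]$. We store $\bZ$ in $N=O(n)$ row \emph{slots}. Unused slots hold zero rows, which do not affect~\eqref{eq:approx}. There are two kinds of \emph{elementary updates}:
\begin{itemize}
\item an \emph{addition} adds $(\bm v^\top,\beta)$ to one slot, where $\bm v\in\R^d$ and $\beta\in\R$;
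\item an \emph{erasure} sets one slot to zero and frees it.
\end{itemize}
A new row is created by an addition to a free slot. Each algorithm has a batch size $k=O(d)$, which is a multiple of $4$. We take $N\ge n+k$ and keep the free slots in a first-in first-out queue. An erased slot is therefore not touched during the next $k$ elementary updates.

An \emph{oblivious} adversary fixes the updates in advance. An \emph{adaptive} adversary chooses each update after seeing the whole memory of the algorithm and all random numbers drawn so far. This is the white-box adversary of~\cite{Ajt}. We write $T$ for an upper bound on the number of elementary updates and $\delta\le1/3$ for a failure probability. The notation $\tO$ hides powers of $\log(nT/\delta)$. Throughout, $\epsilon\in(0,1)$ and
\[
\eta=\sqrt{\epsilon}/4 .
\]

\paragraph{Computation.}
We count exact operations on real numbers, as is done in~\cite{Che2}. Comparisons, square roots and drawing a Gaussian variable have unit cost. The constant $\omega\in(2,3]$ is any number such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ time. We use the following known facts.
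\begin{enumerate}
\item[(F1)] Every $\omega>9/4$ is admissible~\cite{OAI,ABZ}. A matrix product with dimensions $d$, $d$ and $O(\sqrt d)$, in any order, takes $O(d^{2+\gamma})$ time for every constant $\gamma>0$~\cite{Uzn,ABZ}.
\item[(F2)] Given a $p\times p$ matrix of any rank and its pseudoinverse, the pseudoinverse after a given rank-one change can be computed in $O(p^2)$ time~\cite{Mey}.
\item[(F3)] A full rank factorization of a $p\times p$ matrix, and hence its pseudoinverse, can be computed in $O(p^\omega)$ time~\cite{IMH}. So the pseudoinverse of an $m\times p$ matrix with $m\ge p$ takes $O(mp^{\omega-1})$ time.
\end{enumerate}
Maintaining $\bM^\top\bm b$ and applying (F2) to $\bM^\top\bM$ gives an exact deterministic algorithm with pre-processing time $O(nd^{\omega-1})$ and update time $O(d^2)$. We refer to it as recursive least squares.

\section{Related work}
\label{sec:related}

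Regression over matrix embeddings of dynamic graphs was studied in~\cite{Che1,Che2}. Durfee, Gao, Goranci and Peng~\cite{DGGP} treated dynamic Laplacian systems, where the graph structure of the matrix can be exploited. For general matrices, Jiang, Peng and Weinstein~\cite{JPW} proved the lower bound mentioned above. They also obtained amortized time nearly linear in $d$ for long sequences that consist of row insertions only. Changing an entry removes the old version of a row, so that result does not apply here.

Sankowski~\cite{San} showed how to maintain the inverse of a square matrix under entry changes in subquadratic time. He keeps recent changes as a low-rank correction and applies them in batches by fast matrix multiplication, and we follow this plan. Further bounds are due to van den Brand, Nanongkai and Saranurak~\cite{BNS}, and recently to Alman, Nogler and Vassilevska Williams~\cite{ANV}, who also discuss least squares as an application. The reduction of van den Brand~\cite{Bra} turns these structures into algorithms for any matrix formula. For the least squares formula it produces a matrix of order $\Theta(n+d)$, so the update time is polynomial in $n$. Working with $\bM^\top\bM$ instead does not give entry updates: one change in a dense row of $\bM$ alters a whole row and a whole column of $\bM^\top\bM$.

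Against adaptive adversaries, Cherapanamjeri et al.~\cite{CSW} maintain the optimal cost when only $\bm b$ changes. Feng et al.~\cite{FFL} maintain a solution under changes of $\bM$ as well, using small space. Their time per update and answer exceeds $d^2$ and grows polynomially with $T$. Liu et al.~\cite{LPT} maintain overestimates of leverage scores under adaptive row updates.

Several ideas in our second algorithm have earlier sources. A tree of summaries that is repaired along paths is the sparsification technique of Eppstein et al.~\cite{EGIN}. Gribelyuk et al.~\cite{GLW} use a tree of sketches, built over time rather than over rows, for robust streaming. A union bound over all short continuations of the input is in the spirit of Ben-Eliezer et al.~\cite{BJWY}. Block diagonal Gaussian sketches were analyzed by Srinivasa, Davenport and Romberg~\cite{SDR}. Our rule for choosing what to repair is the counter game of Dietz and Sleator~\cite{DS}, and our worst-case bounds use global rebuilding~\cite{Ove}.

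\section{Sketching techniques}
\label{sec:sketch}

A matrix $\bS$ is a \emph{$\zeta$-embedding} of a subspace $V$ if $(1-\zeta)\|\bm p\|\le\|\bS\bm p\|\le(1+\zeta)\|\bm p\|$ for all $\bm p\in V$. The following standard argument (see~\cite{Sar}) shows that distortion of order $\sqrt\epsilon$ suffices for regression.

\begin{lemma}
\label{lem:solve}
If $\bS$ is an $\eta$-embedding of $\col([\bM\ \bm b])$, then every minimizer $\widehat{\bm x}$ of $\|\bS(\bM\bm x-\bm b)\|$ satisfies~\eqref{eq:approx}.
\end{lemma}
\begin{proof}
Let $\bm x^*$ be optimal, $\bm r=\bm b-\bM\bm x^*$ and $\bm p=\bM(\widehat{\bm x}-\bm x^*)$. Then $\bm p\perp\bm r$, and the sketched normal equations give $\langle\bS\bm p,\bS(\bm p-\bm r)\rangle=0$. On the embedded subspace, the symmetric form $\bS^\top\bS-\bI$ has norm at most $2\eta+\eta^2$. Hence
\[
(1-\eta)^2\|\bm p\|^2\le\|\bS\bm p\|^2=\langle\bS\bm p,\bS\bm r\rangle\le(2\eta+\eta^2)\|\bm p\|\|\bm r\|.
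\]
As $\eta\le1/4$, we get $\|\bm p\|\le4\eta\|\bm r\|$. So $\|\bM\widehat{\bm x}-\bm b\|^2=\|\bm p\|^2+\|\bm r\|^2\le(1+\epsilon)\|\bm r\|^2$.
\end{proof}

The first algorithm uses the sparse sketches of Nelson and Nguyen~\cite{NN}, with the parameters proved by Cohen.

\begin{theorem}[\cite{Coh}]
\label{thm:osnap}
For every $r$ there is a random $m\times N$ matrix with $m=O(\eta^{-2}r\log(r/\delta))$ rows and $w=O(\eta^{-1}\log(r/\delta))$ nonzero entries per column that is an $\eta$-embedding of any fixed subspace of dimension at most $r$, with probability at least $1-\delta$. It can be sampled in $O(Nw)$ time.
\end{theorem}

The second algorithm needs a much smaller failure probability. Suppose that the coordinates are partitioned into blocks. Let $\bU$ be an orthonormal basis of a subspace $V$, and let $\bU_j$ consist of its rows in block $j$. The \emph{load} of block $j$ is $\lambda_j(V)=\|\bU_j\|_F^2$. This is the sum of the leverage scores in the block, and it does not depend on the basis. The loads sum to $\dim V$. Extending a basis shows that for $V\subseteq V'$,
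\begin{equation}
\label{eq:load}
\lambda_j(V)\le\lambda_j(V')\le\lambda_j(V)+\dim V'-\dim V .
\end{equation}
The next lemma is a variant of the embedding results in~\cite{SDR}. We prove the form we need by Rudelson's argument~\cite{Rud}.

\begin{lemma}
\label{lem:gauss}
Let $m=Bw$. Split $\R^{2m}$ into $B$ blocks of size $2w$, and $\R^m$ into $B$ blocks of size $w$. Let $\bG$ map block $j$ to block $j$ by a $w\times2w$ matrix $\bG_j$, where all entries of the $\bG_j$ are independent $\mathcal N(0,1/w)$ variables. Let $V\subseteq\R^{2m}$ be a fixed subspace with all loads at most $L$, where $L\ge1$. Let $\zeta\in(0,1)$ and $w\ge800\,\zeta^{-2}L\ln^2(4m)$. Then, with probability at least $1-(B+1)e^{-\zeta^2w/8}$,
\begin{enumerate}
\item[(a)] $\bG$ is a $\zeta$-embedding of $V$, and
\item[(b)] $\lambda_j(\bG V)\le\rho\,\lambda_j(V)$ for all $j$, where $\rho=\big(\frac{1+\zeta}{1-\zeta}\big)^2$.
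\end{enumerate}
\end{lemma}
\begin{proof}
We use two standard inequalities. A $c$-Lipschitz function of independent standard Gaussians exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2c^2)}$ \cite[Theorem~5.6]{BLM}. For symmetric $r\times r$ matrices $\bY_i$ and independent random signs $\sigma_i$, we have $\E\|\sum_i\sigma_i\bY_i\|\le\sqrt{2\ln(2r)}\,\|\sum_i\bY_i^2\|^{1/2}$ \cite[Theorem~4.1.1]{Tro}.

Let $\bU$ be an orthonormal basis of $V$, with $1\le r\le2m$ columns. The rows $\bm z_1,\dots,\bm z_m$ of $\bG\bU$ are independent. A row in block $j$ is distributed as $\bU_j^\top\bm g/\sqrt w$ for a standard Gaussian vector $\bm g$, so $\sum_i\E\bm z_i\bm z_i^\top=\bI$. The eigenvalues $\mu_l$ of $\bU_j^\top\bU_j$ lie in $[0,1]$ and sum to at most $L$. Therefore
\[
\E\exp\big(\|\bU_j^\top\bm g\|^2/4\big)=\prod_l(1-\mu_l/2)^{-1/2}\le e^{L/2},
\]
and Jensen's inequality gives $\E\max_i\|\bm z_i\|^2\le(2L+4\ln m)/w$.

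Put $\theta=\E\|\sum_i\bm z_i\bm z_i^\top-\bI\|$. Symmetrization, the inequality for random signs, and Cauchy--Schwarz give
\[
\theta\le2\sqrt{2\ln(2r)}\;\E\Big[\max_i\|\bm z_i\|\cdot\Big\|\sum_i\bm z_i\bm z_i^\top\Big\|^{1/2}\Big]\le a\sqrt{1+\theta},
\]
where $a^2=8\ln(2r)(2L+4\ln m)/w\le48L\ln^2(4m)/w\le\zeta^2/16$. Thus $\theta\le a(1+\theta/2)$, and $\theta\le2a\le\zeta/2$.

Let $f=\max_{\|\bm x\|=1}\big|\|\bG\bU\bm x\|-1\big|$. Since $|t-1|\le|t^2-1|$ for $t\ge0$, we have $\E f\le\theta$. The function $f$ is $w^{-1/2}$-Lipschitz in the underlying standard Gaussians. So (a) fails with probability at most $e^{-\zeta^2w/8}$.

The function $\|\bG_j\bU_j\|_F$ has mean at most $\|\bU_j\|_F$ and Lipschitz constant at most $\|\bU_j\|_F/\sqrt w$. It exceeds $(1+\zeta)\|\bU_j\|_F$ with probability at most $e^{-\zeta^2w/2}$. When (a) holds, $\bG V$ has an orthonormal basis $\bG\bU\bQ$ with $\|\bQ\|\le1/(1-\zeta)$, so $\lambda_j(\bG V)\le\|\bG_j\bU_j\|_F^2/(1-\zeta)^2$. A union bound over $j$ completes the proof.
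\end{proof}

\section{Dynamic graph regression using a fixed sparse sketch}
\label{sec:oblivious}

We refine the class of embeddings in~\cite{Che2} by recording how many entries of a row may change.

\begin{definition}
\label{def:sparse}
Let $1\le s\le d$. A matrix embedding is \emph{$s$-update-efficient} if each graph operation changes $\bZ$ by at most a constant number $K$ of elementary updates, and in each addition the vector $\bm v$ has at most $s$ nonzero entries.
\end{definition}

The \textsf{CUE} embeddings of~\cite{Che2} change in a constant number of rows per operation, so all of them are $d$-update-efficient. As in the update theorems of that paper, the elementary updates are supplied to the algorithm, and the time for finding them is accounted for separately. Our running times are linear in $K$.

During pre-processing we compute a sketch $\bS\bZ$ and some tables derived from it. During the updates, the tables are brought up to date only once per batch of $k$ elementary updates. In between, the sketched problem is solved exactly inside a subspace of dimension $O(k)$. Lemmas~\ref{lem:lazy} and~\ref{lem:schedule} describe this mechanism, which both algorithms share.

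\subsection{The update algorithm}

\subsubsection{Updates within a batch}

For $\bX=[\bA\ \bm y]\in\R^{m\times D}$, the \emph{tables} of $\bX$ are $\bX$ itself and
\[
\bC=\bA^\top\bA,\quad \bC^\dag,\quad \bPi=\bI-\bC^\dag\bC,\quad \bA^\dag,\quad \bA^\top\bm y,\quad \bA^\dag\bm y .
\]
Here $\bPi$ is the orthogonal projection onto $\ker\bA$. For $m\ge d$, the tables can be computed in $O(md^{\omega-1})$ time by (F3).

\begin{lemma}
\label{lem:lazy}
Suppose that we have the tables and a working copy of $[\bA_0\ \bm y_0]=[\bA\ \bm y]$, and that at most $k$ changes
\[
\bA_t=\bA_{t-1}+\bm u_t\bm v_t^\top,\qquad \bm y_t=\bm y_{t-1}+\beta_t\bm u_t
\]
arrive one at a time. Let $\bm u_t$ have at most $w$ nonzero entries and $\bm v_t$ at most $s$. After each change, a minimizer of $\|\bA_t\bm x-\bm y_t\|$ can be found deterministically in $O((s+w+k)d)$ time.
\end{lemma}
\begin{proof}
Let $\bW_t$ be the $d\times(3k+1)$ matrix with the columns
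\[
\bA^\dag\bm y\qquad\text{and}\qquad \bA^\dag\bm u_j,\quad\bC^\dag\bm v_j,\quad\bPi\bm v_j\qquad(j\le t),
\]
padded with zero columns. The three new columns take $O((w+s)d)$ time.

We claim that $\col(\bW_t)$ contains a minimizer. Let $\bm x$ be any minimizer and $\bm r=\bA_t\bm x-\bm y_t$. From $\bA_t^\top\bm r=\bm0$ we see that $\bA^\top\bm r$ lies in the span of the $\bm v_j$. Also, $\bm r-(\bA\bm x-\bm y)$ lies in the span of the $\bm u_j$. So $\bC\bm x-\bA^\top\bm y$ lies in the span of the $\bm v_j$ and the $\bA^\top\bm u_j$. Multiplying by $\bC^\dag$ gives $(\bI-\bPi)\bm x\in\col(\bW_t)$. Let $\bm z$ be the orthogonal projection of $\bPi\bm x$ onto the span of the $\bPi\bm v_j$. The vector $\bPi\bm x-\bm z$ lies in $\ker\bA$ and is orthogonal to each $\bPi\bm v_j$, hence to each $\bm v_j$. It therefore lies in $\ker\bA_t$. Thus $(\bI-\bPi)\bm x+\bm z$ is a minimizer in $\col(\bW_t)$.

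Put $\bC_t=\bA_t^\top\bA_t$, $\bm g_t=\bA_t^\top\bm y_t$ and $\bR_t=\bW_t^\top\bC_t\bW_t$. By the claim, we may output $\bW_t\bR_t^\dag\bW_t^\top\bm g_t$. This takes $O(kd)$ time once $\bm g_t$ and $\bR_t^\dag$ are known.

We update the working copy and compute $\bA_{t-1}^\top\bm u_t$ from it in $O(wd)$ time. With $\bm a_t=\bA_{t-1}^\top\bm u_t+\frac12\|\bm u_t\|^2\bm v_t$, we have
\[
\bm g_t=\bm g_{t-1}+\beta_t\bA_{t-1}^\top\bm u_t+\langle\bm u_t,\bm y_t\rangle\bm v_t,
\qquad
\bC_t=\bC+\sum_{j\le t}(\bm a_j\bm v_j^\top+\bm v_j\bm a_j^\top).
\]
We store the $\bm a_j$ and $\bm v_j$ and never form $\bC_t$. The products of $\bC$ with the three new columns are $\bA^\top\bm u_t$, $\bm v_t-\bPi\bm v_t$ and $\bm0$, so they need no multiplication by $\bC$. Hence $\bW_t^\top\bC_t\bm c$ can be computed in $O((s+w+k)d)$ time for each new column $\bm c$.

To pass from $\bR_{t-1}$ to $\bR_t$, add $\bW_{t-1}^\top(\bm a_t\bm v_t^\top+\bm v_t\bm a_t^\top)\bW_{t-1}$, and then fill in the three new rows and columns. These are at most eight rank-one changes, so (F2) gives $\bR_t^\dag$ in $O(k^2)=O(kd)$ time. The initial matrix $\bR_0$ is zero except for the entry $\langle\bA^\dag\bm y,\bA^\top\bm y\rangle$, so initialization also takes $O(kd)$ time.
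\end{proof}

\begin{definition}
\label{def:batched}
A \emph{batched sketch} stores a copy of $\bZ$, a matrix $\bS\in\R^{m\times N}$ with at most $w$ nonzero entries per column, and the tables of $\bS\bZ$. It can list any column of $\bS$ in time $\tau_c$. It can \emph{absorb} a batch of at most $k$ elementary updates in time $\tau\ge md$, and it may change $\bS$ while doing so. Its state after pre-processing or after an absorption is \emph{good for} a set $I$ of slots if $\bS$ is an $\eta$-embedding of $\col(\bZ)+\R^I$.
\end{definition}

\begin{lemma}
\label{lem:schedule}
Two copies of a batched sketch give an algorithm for $s$-update-efficient embeddings with worst-case update time
\[
O\big(\tau/k+\tau_c+(s+w+k)d\big).
\]
Each output is computed from one state of one copy. It satisfies~\eqref{eq:approx} whenever that state is good for the set of slots, at most $k$ in number, touched by the updates it has not absorbed.
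\end{lemma}
\begin{proof}
Fix a state with matrix $\bZ$, followed by at most $k$ updates that touch the slots $I$. Append $k$ zero columns to $\bM$. The tables extend implicitly: $\bPi$ by an identity block, and the others by zeros. Apply each addition as it is. Replace an erasure of slot $i$ by adding $\bm e_i$ to an appended column that is still zero. Call the result $[\widetilde{\bM}\ \bm E\ \widetilde{\bm b}]$.

An erased slot is not touched again during these updates, and the variable of its appended column can cancel its residual. So the true current data $\bM',\bm b'$ satisfy, for all $\bm x$,
\[
\min_{\bm z}\|\widetilde{\bM}\bm x+\bm E\bm z-\widetilde{\bm b}\|=\|\bM'\bm x-\bm b'\| .
\]
The $\bm x$-part of a $(1+\epsilon)$-approximate solution of the extended problem is therefore a $(1+\epsilon)$-approximate solution of the true one. Each update changes $\bS[\widetilde{\bM}\ \bm E\ \widetilde{\bm b}]$ as in Lemma~\ref{lem:lazy}, with $\bm u_t=\bS\bm e_i$ and $d+k=O(d)$ variables. We thus obtain a minimizer of the sketched extended problem. All columns of the extended matrix lie in $\col(\bZ)+\R^I$, so Lemma~\ref{lem:solve} applies if the state is good for $I$.

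It remains to spread the work evenly. Each copy runs in cycles of $k$ updates. In the first quarter of a cycle, it absorbs the updates that arrived before the cycle began and makes a working copy of its sketch. This costs $O(\tau/k)$ per update. In the second quarter, it processes the updates of the current cycle as above, two per step, and so catches up. In the second half, it processes one update per step and supplies the outputs. The first copy starts its cycles at times $0,k,2k,\dots$ and the second at times $k/2,3k/2,\dots$. In its initial cycle the first copy has nothing to absorb, so it supplies outputs from the start. Every output is then covered.
\end{proof}

\subsubsection{Absorbing a batch}

The next lemma takes the place of the Woodbury identity when the rank may change.

\begin{lemma}
\label{lem:batch}
Let $m\ge d$ and $k=O(\sqrt d)$. Given the tables of $\bX$, and a change of $\bX$ written as a product of an $m\times k$ and a $k\times D$ matrix, the new tables can be computed in $O(md^{1+\gamma})$ time, for every constant $\gamma>0$.
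\end{lemma}
\begin{proof}
Let $\bA'=\bA+\bU\bV^\top$. Then $\bC'=\bC+\bF\bY\bF^\top$, where
\[
\bF=[\bV\ \ \bA^\top\bU],\qquad \bY=\begin{bmatrix}\bU^\top\bU&\bI\\ \bI&\bm0\end{bmatrix}.
\]
Let $\bQ_1$ be an orthonormal basis of $\col([\bPi\bF\ \ \bC^\dag\bF\ \ (\bC^\dag)^2\bF])$, and $\bQ_2$ an orthonormal basis of $\col([\bQ_1\ \ \bC^\dag\bQ_1])$. Both have $O(k)$ columns. We claim that $\bD=(\bC')^\dag-\bC^\dag$ satisfies
\begin{equation}
\label{eq:delta}
\bD=\big(\bQ_2(\bC'\bQ_2)^\dag\bQ_1-\bC^\dag\bQ_1\big)\bQ_1^\top .
\end{equation}

First let $\bm x\perp\col(\bQ_1)$ and $\bm z=\bC^\dag\bm x$. Then $\bF^\top$ annihilates $\bPi\bm x$, $\bm z$ and $\bC^\dag\bm z$. So $\bC'\bPi\bm x=\bm0$, $\bC'\bm z=(\bI-\bPi)\bm x$, and $\bm z=\bC'\bC^\dag\bm z\in\col(\bC')$. These relations give $(\bC')^\dag\bm x=\bm z$, that is, $\bD\bm x=\bm0$. Since $\bD$ is symmetric, it follows that $\col(\bD)\subseteq\col(\bQ_1)$.

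Now let $\bm x\in\col(\bQ_1)$. The least norm minimizer of $\|\bC'\bm z-\bm x\|$ over all $\bm z$ is $(\bC')^\dag\bm x=\bC^\dag\bm x+\bD\bm x$, which lies in $\col(\bQ_2)$. It is therefore also the least norm minimizer over $\col(\bQ_2)$, namely $\bQ_2(\bC'\bQ_2)^\dag\bm x$. This proves~\eqref{eq:delta}.

The remaining matrices are
\[
\bPi'=\bPi-\bC^\dag\bF\bY\bF^\top-\bD\bC',\qquad
(\bA')^\dag=\bA^\dag+\bC^\dag\bV\bU^\top+\bD(\bA')^\top .
\]
Keeping $\bD$ in the factored form~\eqref{eq:delta}, we need a constant number of matrix products whose dimensions are $O(m)$, $O(d)$ and $O(k)$ in some order. By (F1), each takes $O((m/d)d^{2+\gamma})$ time. The two bases and $(\bC'\bQ_2)^\dag$ take $O(dk^2)=O(d^2)$ time. The two vectors in the tables take $O(md)$ time.
\end{proof}

\begin{theorem}
\label{thm:oblivious}
Let $\bM$ be an $s$-update-efficient embedding of any rank, and let $\gamma>0$ be a constant. There is an algorithm with worst-case update time
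\[
O\big(sd+\epsilon^{-1}d^{3/2+\gamma}\log(1/\delta)\big)
\]
such that, against an oblivious adversary, each output is a $(1+\epsilon)$-approximate solution with probability at least $1-\delta$. Pre-processing takes $\tO\big(\epsilon^{-1/2}(n+\nnz(\bM))+\epsilon^{-1}d^\omega\big)$ time.
\end{theorem}
\begin{proof}
Let $k=4\lceil\sqrt d\,\rceil$. Draw $\bS$ once, from Theorem~\ref{thm:osnap} with $r=D+k$. Then $m=O(\epsilon^{-1}d\log(d/\delta))$ and $w=O(\epsilon^{-1/2}\log(d/\delta))$, and we may assume $m\ge d$. Computing $\bS$, $\bS\bZ$ and the tables takes the stated pre-processing time.

For an absorption, treat an erasure as the addition of the negated row. A batch then changes $\bS\bZ$ by a product of at most $k$ columns of $\bS$ with as many rows of length $D$. Lemma~\ref{lem:batch}, applied with $\gamma/2$, gives a batched sketch with $\tau=O(md^{1+\gamma/2})$ and $\tau_c=O(w)$. Lemma~\ref{lem:schedule} now gives the update time. The subspace $\col(\bZ)+\R^I$ relevant to an output has dimension at most $r$ and is determined by the update sequence. So $\bS$ embeds it with probability at least $1-\delta$.
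\end{proof}

\subsection{Embeddings with sparse updates}
\label{sec:examples}

Give each node $i$ a fixed feature vector $\bm f_i\in\R^d$ with at most $s$ nonzero entries. In the \emph{neighbor-sum embedding}, row $i$ of $\bM$ is the sum of $\bm f_j$ over the neighbors $j$ of $i$. For $s=1$, this includes the example in Section~\ref{sec:introduction}, the adjacency matrix restricted to $d$ columns, and the adjacency matrix with its columns hashed into $d$ signed buckets.

Inserting or deleting an edge $\{i,j\}$ adds $\pm\bm f_j$ to row $i$ and $\pm\bm f_i$ to row $j$. As in~\cite{Che2}, an inserted or deleted node has a constant number of edges at that moment. Such an operation needs a constant number of edge operations and one more elementary update. So this embedding is $s$-update-efficient on graphs of unbounded degree, and its elementary updates are found in $O(s)$ time.

When only a constant number of entries change, any structure for dynamic matrix inversion can replace Lemmas~\ref{lem:lazy}--\ref{lem:batch}. We use \cite[Theorem~8.8]{ANV}: the inverse of a real $p\times p$ matrix that stays nonsingular can be maintained deterministically, with worst-case time $O(p^{1.49987})$ for changing an entry and $O(p^{0.49987})$ for reading an entry of the inverse.

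\begin{corollary}
\label{cor:below}
Suppose that each graph operation changes $O(1)$ entries of $\bZ$, and that $\bM$ has full column rank initially and after every operation. Against an oblivious adversary, with probability at least $1-\delta$, a $(1+\epsilon)$-approximate solution can be maintained throughout with worst-case update time $\tO(\epsilon^{-2}d^{1.49987})$.
\end{corollary}
\begin{proof}
Take $\bS$ from Theorem~\ref{thm:osnap} with $r=D$ and failure probability $\delta/(T+1)$. With probability at least $1-\delta$, it embeds $\col(\bZ)$ at all times. Write $\bS\bZ=[\bA\ \bm y]$. Then $\bA$ has full column rank, so
\[
\begin{bmatrix}\bI&\bA&\bm y\\ \bA^\top&\bm0&\bm0\\ \bm0&\bm0&-1\end{bmatrix}
\]
is nonsingular. Its order is $p=\tO(d/\epsilon)$, and the last column of its inverse is $(\bm y-\bA\bA^\dag\bm y,\ \bA^\dag\bm y,\ -1)$.

An operation changes $\tO(\epsilon^{-1/2})$ entries of this matrix. We first set these entries, one by one, to independent Gaussian values, and then, one by one, to their new values. Each intermediate determinant is a polynomial in the Gaussian values. It is not the zero polynomial, since one substitution gives the old or the new determinant. So all intermediate matrices are nonsingular with probability $1$. We then read the $d$ entries of $\bA^\dag\bm y$ and apply Lemma~\ref{lem:solve}. The time is $\tO(\epsilon^{-1/2}p^{1.49987}+dp^{0.49987})$.
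\end{proof}

\section{Dynamic graph regression using a tree of sketches}
\label{sec:adaptive}

We now build a batched sketch whose states are good for \emph{every} set of at most $k$ slots. The subspace $\col(\bZ)+\R^I$ depends on the positions of the coming updates but not on their values. So a union bound over positions protects a newly drawn sketch for a while, whatever the adversary knows. The task is to renew this protection without reading all rows and without making the columns dense.

\begin{theorem}
\label{thm:adaptive}
Let $\bM$ be an $s$-update-efficient embedding of any rank. There is an algorithm with pre-processing time $\tO(\epsilon^{-1}nd^{\omega-1})$ and worst-case update time
\[
O(sd)+\tO\big(\epsilon^{-1}d^{(\omega+1)/2}\big)
\]
such that, against an adaptive adversary, with probability at least $1-\delta$ all outputs during $T$ elementary updates are $(1+\epsilon)$-approximate solutions.
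\end{theorem}

We first fix the parameters. Let
\[
k=4\lceil d^{(\omega-1)/2}\rceil,\qquad B=\lceil D/k\rceil,\qquad N=2^HkB,
\]
where $H\ge1$ is the least integer for which $N\ge n+k$. Let
\[
J=k+\lceil k\ln(N+T)\rceil,\qquad \zeta=\frac{\eta}{2H},\qquad Q=2(N+TH^2),
\]
and
\begin{equation}
\label{eq:w}
w=\Big\lceil\zeta^{-2}\max\Big\{6400\,HJ\ln^2(4D^2),\ 8\ln\frac{Q(B+1)(N+1)^J}{\delta}\Big\}\Big\rceil .
\end{equation}
Then $k\le w=\tO(k/\epsilon)$. If $w>D$, recursive least squares has update time $O(d^2)=O(wd)$, which already proves the theorem. So we assume $w\le D$. Put $m=Bw$. Then
\[
D\le m\le D^2,\qquad m\le2wD/k .
\]
We split $\R^m$ into $B$ \emph{buckets} of $w$ coordinates, and measure loads with respect to them.

\subsection{The update algorithm}

\subsubsection{The tree}

Take a complete binary tree of height $H$, with $kB$ slots at each leaf. We use the word \emph{vertex} for this tree and \emph{node} for the graph. For a vertex $u$, let $\bZ_u$ consist of the rows in the slots below $u$. The vertex has a sketching matrix $\bS_u$ with $m$ rows, and it stores $\bX_u=\bS_u\bZ_u$.

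At a leaf, $\bS_u$ copies the $kB$ slots to distinct coordinates, $k$ in each bucket. It is an isometry and never changes.

An internal vertex $u$ with children $\ell$ and $r$ stores a permutation $\pi$ of the buckets and $B$ matrices $\bG_{u,j}\in\R^{w\times2w}$. They define a linear map $\bG_u:\R^m\times\R^m\to\R^m$. Bucket $j$ of $\bG_u(\bm p,\bm q)$ is $\bG_{u,j}$ applied to the concatenation of bucket $j$ of $\bm p$ and bucket $\pi(j)$ of $\bm q$. We set
\[
\bS_u=\bG_u\diag(\bS_\ell,\bS_r).
\]
The sketch $\bS$ is the matrix of the root. By induction, every column of every $\bS_u$ is supported in a single bucket. The columns that belong to a slot $i$, at all vertices above it, can be computed by walking up the tree in $\tau_c=O(Hw^2)$ time.

Each internal vertex also has a counter $c_u$. It counts the updates absorbed in the slots below $u$ since $u$ was last refreshed.

\subsubsection{Refreshing a vertex}

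To \emph{refresh} an internal vertex $u$, we do the following.
\begin{enumerate}
\item Compute the loads $\alpha_j=\lambda_j(\col(\bX_\ell))$ and $\beta_j=\lambda_j(\col(\bX_r))$.
\item Choose $\pi$ so that, for each $i$, the bucket with the $i$-th largest $\alpha$ is paired with the bucket with the $i$-th smallest $\beta$.
\item Draw new matrices $\bG_{u,j}$ with independent $\mathcal N(0,1/w)$ entries. Recompute $\bX_u$ from $\bX_\ell$ and $\bX_r$, and set $c_u=0$.
\end{enumerate}
The loads of $\col(\bX)$ are sums of diagonal entries of $\bX\bX^\dag$. By (F3), these entries can be computed in $O(mD^{\omega-1})$ time. The $B$ products in the last step take $O(B(D/w)w^\omega)=O(mD^{\omega-1})$ time. So a refresh takes $O(mD^{\omega-1})$ time, however many slots lie below $u$.

During pre-processing, we fill the leaves, refresh all internal vertices from the bottom up, and compute the tables of the root sketch $\bS\bZ$.

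\subsubsection{Absorbing a batch}

A batch is absorbed in three steps.
\begin{enumerate}
\item[(A1)] Write each update as $\bZ\gets\bZ+\bm e_i\bm z^\top$, where $\bm z$ is the negated row in the case of an erasure. For each vertex $u$ above slot $i$, add $(\bS_u\bm e_i)\bm z^\top$ to $\bX_u$ and, if $u$ is internal, increment $c_u$.
\item[(A2)] At each height $1,\dots,H$, mark a vertex with the largest counter. Mark all ancestors of these vertices too. Refresh the marked vertices from the bottom up.
\item[(A3)] Compute the tables of the root sketch from scratch.
\end{enumerate}
At most $H^2$ vertices are marked. We keep the counters of each height in a heap. The total time is
\begin{equation}
\label{eq:tau}
\tau=O\big(kHwD+H^2mD^{\omega-1}\big).
\end{equation}

The marked set is closed under taking ancestors. This has a consequence that we use twice below. If the parent of an internal vertex $u$ is about to be refreshed, or if an absorption has just ended, then no descendant of $u$ has been refreshed since the last refresh of $u$. At these moments $\bS_u$, $\bS_\ell$ and $\bS_r$ are the same as they were right after that refresh.

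\subsection{Correctness against an adaptive adversary}

\begin{lemma}
\label{lem:counter}
After each absorption, all counters are at most $J-k$. At all times they are at most $J$.
\end{lemma}
\begin{proof}
Fix a height and let $\Phi=\sum_ue^{c_u/k}$, summed over its vertices. Initially $\Phi\le N$. Suppose that (A1) raises the counters by amounts $t_u$ to new values $c_u$, with maximum $c$. Since $\sum_ut_u\le k$, the potential grows by
\[
\sum_ue^{c_u/k}\big(1-e^{-t_u/k}\big)\le e^{c/k}\sum_u t_u/k\le e^{c/k}.
\]
Step (A2) resets a largest counter, so it lowers $\Phi$ by at least $e^{c/k}-1$. There are at most $T$ absorptions. Hence after each of them $\Phi\le N+T$, and $c_u\le k\ln(N+T)\le J-k$. The next batch adds at most $k$.
\end{proof}

Consider a refresh of $u$, just before the Gaussian entries are drawn. For a set $I$ of at most $J$ slots below $u$, define
\begin{equation}
\label{eq:VI}
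V_I=\big(\col(\bX_\ell)\times\col(\bX_r)\big)+\diag(\bS_\ell,\bS_r)\,\R^I\ \subseteq\ \R^{2m}.
\end{equation}
The blocks of $\R^{2m}$ are the $B$ pairs of buckets chosen by $\pi$. We call the refresh \emph{successful} if conclusions (a) and (b) of Lemma~\ref{lem:gauss} hold for the new map $\bG_u$ and every one of these subspaces.

An arbitrary pairing could double the largest load at each level. The next lemma shows that with our pairing it grows only linearly with the height.

\begin{lemma}
\label{lem:balance}
Consider a refresh such that all earlier refreshes of the tree were successful. Then every subspace $V_I$ of this refresh has all loads at most $8HJ$.
\end{lemma}
\begin{proof}
We begin with the pairing. Suppose that all $\alpha_j$ and $\beta_j$ are at most $L$. Each of the two sequences sums to at most $D$. So the $i$-th largest $\alpha$ is at most $D/i$, and the $i$-th smallest $\beta$ is at most $D/(B+1-i)$. One of these two denominators is at least $B/2$. Therefore
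\begin{equation}
\label{eq:pair}
\lambda_j(V_\emptyset)=\alpha_j+\beta_{\pi(j)}\le L+2D/B\le L+2k .
\end{equation}

With $\rho$ as in Lemma~\ref{lem:gauss}, define $L_0=k$ and $L_h=\rho(L_{h-1}+2k)+J$. We prove the following by induction over the refreshes, up to and including the given one: when a vertex is about to be refreshed, each of its children $u$, of height $h$, satisfies $\lambda_j(\col(\bX_u))\le L_h$ for all $j$.

For a leaf this holds because $\bX_u$ has at most $k$ nonzero rows in each bucket. Let $u$ be internal, and let $\bX_u^\circ$ be its sketch right after its last refresh. At that refresh, its children had loads at most $L_{h-1}$, and $\col(\bX_u^\circ)\subseteq\bG_uV_\emptyset$. By~\eqref{eq:pair}, conclusion (b) and~\eqref{eq:load}, the loads of $\col(\bX_u^\circ)$ are at most $\rho(L_{h-1}+2k)$. Since then $\bS_u$ has not changed, and by Lemma~\ref{lem:counter} the matrix $\bZ_u$ has changed only in a set $I'$ of at most $J$ slots. Thus $\col(\bX_u)\subseteq\col(\bX_u^\circ)+\bS_u\R^{I'}$. By~\eqref{eq:load}, its loads are at most $L_h$. This completes the induction.

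If the given refresh is at height $h$, then~\eqref{eq:pair} and~\eqref{eq:load} give $\lambda_j(V_I)\le L_{h-1}+2k+J\le L_h$. Since $\zeta\le1/(8H)$, we have
\[
\ln\rho^H\le\frac{4H\zeta}{1-\zeta}\le\frac47<\ln2 .
\]
Finally, $L_0\le J$ and $L_h\le\rho(L_{h-1}+3J)$. So $L_h\le\rho^h(3h+1)J\le8HJ$.
\end{proof}

\begin{lemma}
\label{lem:success}
With probability at least $1-\delta$, all refreshes in both copies of the batched sketch are successful.
\end{lemma}
\begin{proof}
Fix a refresh, and condition on everything that happened before its first Gaussian entry is drawn, including the choices of the adversary. This determines $\pi$ and all the subspaces $V_I$, of which there are at most $(N+1)^J$. Updates that arrive while the refresh is in progress belong to a later batch and do not affect them. The new Gaussian entries are independent of this history.

Suppose that the earlier refreshes of the same copy were successful. By Lemma~\ref{lem:balance}, $m\le D^2$ and~\eqref{eq:w}, Lemma~\ref{lem:gauss} applies to each $V_I$ with $L=8HJ$. So the refresh fails with conditional probability at most
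\[
(N+1)^J(B+1)e^{-\zeta^2w/8}\le\delta/Q .
\]
Each copy performs at most $N+TH^2=Q/2$ refreshes. A union bound over the first failed refresh of each copy proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:good}
If all refreshes are successful, then the states after pre-processing and after each absorption are good for every set $I$ of at most $k$ slots.
\end{lemma}
\begin{proof}
Fix such a state and such a set $I$, and let $I_u$ be the part of $I$ below $u$. We show by induction on the height $h$ of $u$ that
\[
(1-\zeta)^h\|\bm p\|\le\|\bS_u\bm p\|\le(1+\zeta)^h\|\bm p\|\qquad\text{for all }\bm p\in\col(\bZ_u)+\R^{I_u}.
\]
At a leaf, $\bS_u$ is an isometry. At an internal vertex, split $\bm p=(\bm p_\ell,\bm p_r)$ and put $\bm q=(\bS_\ell\bm p_\ell,\bS_r\bm p_r)$. We have $\bm p_\ell\in\col(\bZ_\ell)+\R^{I_\ell}$, and likewise for $r$. By induction, $\|\bm q\|$ lies between $(1-\zeta)^{h-1}\|\bm p\|$ and $(1+\zeta)^{h-1}\|\bm p\|$.

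Let $\bZ_u^\circ$ be the value of $\bZ_u$ at the last refresh of $u$. Let $I'$ consist of $I_u$ and the slots below $u$ in which an update has been absorbed since then. By Lemma~\ref{lem:counter}, $|I'|\le J$. Moreover $\bm p\in\col(\bZ_u^\circ)+\R^{I'}$. The matrices $\bS_\ell$ and $\bS_r$ have not changed since that refresh, so $\bm q$ lies in the subspace $V_{I'}$ defined by~\eqref{eq:VI} for that refresh. By conclusion (a), the norm of $\bS_u\bm p=\bG_u\bm q$ lies between $(1-\zeta)\|\bm q\|$ and $(1+\zeta)\|\bm q\|$. This completes the induction.

At the root, $(1-\zeta)^H\ge1-\eta$ and $(1+\zeta)^H\le e^{\eta/2}\le1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Apply Lemma~\ref{lem:schedule} to the tree. By Lemmas~\ref{lem:success} and~\ref{lem:good}, all outputs are correct with probability at least $1-\delta$.

Since $m\le2wD/k$ and $k^2\ge d^{\omega-1}$, Equation~\eqref{eq:tau} gives
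\[
\tau/k=O\big(HwD+H^2wD^\omega/k^2\big)=O(H^2wD).
\]
Also $\tau_c=O(Hw^2)=O(HwD)$ and $k\le w$. So the update time is $O(sd+H^2wD)$, and $H^2wD=\tO(kd/\epsilon)=\tO(\epsilon^{-1}d^{(\omega+1)/2})$. Pre-processing handles $O(N/(kB))$ vertices in $O(BwD^{\omega-1})$ time each, which is $\tO(\epsilon^{-1}nd^{\omega-1})$ in total.
\end{proof}

\begin{corollary}
\label{cor:adaptive}
Let $\gamma>0$ be a constant. Against an adaptive adversary, with probability at least $1-\delta$, a $(1+\epsilon)$-approximate solution can be maintained with worst-case update time $\tO(\epsilon^{-1}d^{13/8+\gamma})$ in each of these settings:
\begin{enumerate}
\item the neighbor-sum embedding with $s\le d^{5/8}$, under insertions and deletions of edges and nodes;
\item an arbitrary $n\times d$ least squares problem, under changes of entries of $\bM$ and $\bm b$ and deletions of whole rows.
\end{enumerate}
\end{corollary}
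\begin{proof}
Both settings satisfy Definition~\ref{def:sparse} with $s\le d^{5/8}$; for the first, see Section~\ref{sec:examples}. Apply Theorem~\ref{thm:adaptive} with $\omega=\min\{3,\,9/4+2\gamma\}$, as allowed by (F1).
\end{proof}

\section{Discussion}
\label{sec:discussion}

The table lists update times for $s$-update-efficient embeddings. Logarithmic factors and factors $d^\gamma$ are omitted.
\begin{center}
\begin{tabular}{lll}
\hline
Algorithm & Update time & Adversary\\
\hline
\textsf{CountSketch}~\cite{Che2} & $d^3/\epsilon^2$ & oblivious\\
Recursive least squares (exact) & $d^2$ & adaptive\\
Theorem~\ref{thm:oblivious} & $sd+d^{3/2}/\epsilon$ & oblivious\\
Theorem~\ref{thm:adaptive} & $sd+d^{13/8}/\epsilon$ & adaptive\\
\hline
\end{tabular}
\end{center}

\begin{itemize}
\item \emph{The two algorithms.} The first has the smaller exponent and the cheaper pre-processing, and its update time does not involve $n$. The second is the one to use when the reported solutions can influence the graph. The exponents differ because a refresh changes the root sketch by a matrix of large rank, so its tables are recomputed instead of being updated by Lemma~\ref{lem:batch}. The difference vanishes as $\omega$ tends to $2$. The exponent in Theorem~\ref{thm:adaptive} is below $2$ for every $\omega<3$.

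\item \emph{The term $sd$.} Suppose that, for some $s\le d$ and a constant $\gamma>0$, additions with $s$ nonzero entries could be handled in $O(sd^{1-\gamma})$ time against an adaptive adversary, for $\epsilon=0.01$ and polynomially many updates. Inserting or deleting any row amounts to $\lceil d/s\rceil$ such additions, so it would take $O(d^{2-\gamma})$ time. By \cite[Theorem~1.2]{JPW}, OMv would then have a truly subcubic algorithm. So for $s\ge d^{5/8+\Omega(1)}$ and this accuracy, any polynomial improvement of Theorem~\ref{thm:adaptive} yields such an algorithm.

\item \emph{The cost model.} Our bounds count exact arithmetic operations and rely on fast matrix multiplication. We make no claim about bit complexity or practical speed. When $\epsilon$ is so small that our bounds exceed $d^2$, recursive least squares is preferable.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

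Approximate dynamic graph regression does not need time quadratic in $d$ when an operation changes few entries of the embedding, even if the embedding is tall, dense and rank deficient. With $s$ changed entries per affected row, we obtained worst-case update time $O(sd+\epsilon^{-1}d^{3/2+\gamma})$ against an oblivious adversary, and $O(sd)+\tO(\epsilon^{-1}d^{13/8+\gamma})$ against an adversary that sees the entire state. We leave open whether the exponent $3/2$ can be reached against an adaptive adversary without faster matrix multiplication, and whether a deterministic algorithm can achieve a truly subquadratic bound for arbitrarily tall matrices.

\end{document}
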